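\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{assumption}{Regularity Conditions}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y_0}
\newcommand{\bK}{\mathbf K}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\bp}{\boldsymbol\phi_p}
\newcommand{\pp}{\mathsf p}
\newcommand{\qq}{\mathsf q}

\title{\textbf{Exact Uniform Risk and Marginal Smoothness Thresholds for Local Estimation of Covariate-Dependent Copula Parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a parametric conditional copula model, the dependence among $n$ responses is described by a function of an $s$-dimensional covariate. When this function is $\beta$-smooth and the conditional margins are known, local likelihood estimates it uniformly at the rate $(\log N/N)^r$, $r=\beta/(2\beta+s)$. We let the margins be unknown and $\alpha$-smooth in the covariate, and we allow unbounded scores. We obtain the exact minimax constant in the uniform norm. It is governed by the Fisher information if $\alpha>\beta$, and by the semiparametric information if $rs/2\le\alpha<\beta$. We also determine how rough the margins may be. For Gaussian copulas and for all regular bivariate families, the known-margin rate is attainable if and only if $\alpha\ge rs/2$. For $n$-variate Clayton and Frank copulas it is attainable if and only if $\alpha\ge rs/n$, and no regular family has a lower threshold. The estimators solve local estimating equations built from contingency tables.
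\end{abstract}

\section{Introduction}

A copula describes the part of a joint distribution that is unaffected by increasing transformations of the coordinates \citep{sklar}. The same description applies conditionally on a covariate \citep{patton}. If $X\in\R^n$ has continuous conditional margins $F_k(\cdot\mid y)$ given $Y=y\in\R^s$, the conditional copula is the conditional law of the vector $U$ with coordinates $U_k=F_k(X_k\mid Y)$. In the model studied here it equals $C(\cdot\mid\theta(y))$ for a known one-parameter family. The target is the calibration function $\nu=\psi(\theta)$, where $\psi$ is a link.

Local polynomial likelihood estimation of $\nu$ is due to \citet{acar} for known margins, and to \citet{abegaz} for estimated margins. Their expansions hold at a fixed covariate value. \citet{derumigny} prove uniform bounds for conditional Kendall's tau, with a bias controlled through the smoothness of the whole joint density. The closest earlier result is Theorem~4.6 of \citet{muia}. For a local likelihood fit of odd degree $p$, bandwidth $h$ and sample size $N$, it gives
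\begin{equation}\label{eq:muia}
\sup_{y\in\Y}|\hat\nu(y)-\nu(y)|=O_p\Big(h^{p+1}+\sqrt{\log(1/h)/(Nh^s)}\Big)
\end{equation}
on a compact set $\Y$. There $U$ is observed and $\nu$ has $p+2$ derivatives. The underlying empirical process bounds assume that the log-density and two of its derivatives are bounded, which excludes the Gaussian and Clayton families. No constant or lower bound is given.

Exact constants in the uniform norm go back to \citet{korostelev} and to \citet{donoho}, who connected them with optimal recovery; see also \citet{kn} and \citet{bertin}. We use this connection, together with a design-dependent normalization like that of \citet{gaiffas}. Those problems have no nuisance functions comparable to the margins. For copulas without covariates, the information lost to unknown margins is studied by \citet{bkrw}, \citet{kw} and \citet{cft}.

We also draw on work about rough nuisance functions. Estimating equations that are orthogonal to higher order appear in \citet{wl}, \citet{msz} and \citet{bjw}, and \citet{msz} show that Gaussianity obstructs such equations in partially linear regression. Undersmoothing on separate subsamples comes from \citet{nr} and \citet{kennedy}, and \citet{bjnw} use independent copies to estimate polynomial corrections without bias. For conditional treatment effects at a point, \citet{kbrw} find the smoothness threshold that we write as $rs/2$. Their lower bound, like those of \citet{robins} and \citet{shen}, uses fine-scale mixtures, and so does ours.

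This paper makes three contributions. Let $\nu$ be $\beta$-smooth, let the margins be $\alpha$-smooth in $y$, and put $r=\beta/(2\beta+s)$. First, Theorem~\ref{thm:bound} replaces \eqref{eq:muia} by a bound with explicit constants, for a class of estimators that contains local likelihood and extends it to unknown margins and unbounded scores. Second, Theorem~\ref{thm:main}(a) shows that the optimized bound is the exact minimax risk for all $\alpha\ge rs/2$ other than $\alpha=\beta$. Third, Theorem~\ref{thm:main}(b) shows that the smoothness required of the margins depends on the copula family. The sharp threshold is $rs/2$ for Gaussian copulas in every dimension, but $rs/n$ for Clayton and Frank copulas. The latter rests on an explicit construction by divided differences. To our knowledge, neither the constants with unknown margins nor these copula thresholds have appeared before.

Section~\ref{sec:setup} defines the estimators and Section~\ref{sec:tuning} fixes their tuning. Section~\ref{sec:main} contains the results and proofs. Section~\ref{sec:num} evaluates the formulas in special cases, and Section~\ref{sec:disc} lists what remains open. The Appendix proves two auxiliary lemmas and checks the conditions for the three families.

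\section{Model Setup and Local Estimation}\label{sec:setup}

We observe $N$ independent copies $(X_i,Y_i)$ of $(X,Y)$, with $n\ge2$. For $t\in\R$ write $C_t=C(\cdot\mid\psi^{-1}(t))$. Let $c_t$ be its density, $\dot\ell_t$ its score, $E_t$ the expectation under $U\sim C_t$, and $\|\cdot\|_t$ the norm of $L^2(c_t)$. The function $\nu$ takes values in a nondegenerate compact interval $T$, and $T'$ is a compact interval containing $T$ in its interior.

For $\beta>0$ and $p=\lceil\beta\rceil-1$, define for $g:\R^s\to\R$
\[
[g]_\beta=\max_{|\mathbf j|=p}\ \sup_{y\ne z}\frac{|\partial^{\mathbf j}g(y)-\partial^{\mathbf j}g(z)|}{\|y-z\|^{\beta-p}}.
\]
Let $\bp$ be the vector of monomials of degree at most $p$, starting with $1$, and let $\mathbf e_0=\bp(0)$. A \emph{kernel} is a bounded function $K$ that vanishes outside a cube $\mathcal V$ centered at $0$ and satisfies $\int K\bp=\mathbf e_0$. Its bias constant is
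\[
B(K)=\sup\Big\{\Big|\int Kg-g(0)\Big|:[g]_\beta\le1\Big\}\in(0,\infty).
\]
We complete $K$ to a bounded vector $\bK$, supported in $\mathcal V$ and with first entry $K$, such that $\int\bK\bp^\top$ is the identity. Polynomials on $\mathcal V$ can serve as the other entries.

An \emph{estimating function} is a map $\Psi(t,u)$ on $T'\times(0,1)^n$, continuously differentiable in $t$, such that $\Psi$ and $\partial_t\Psi$ are bounded, $E_t\Psi(t,U)=0$, and
\[
\mu(t):=-E_t\partial_t\Psi(t,U)=E_t\{\Psi(t,U)\dot\ell_t(U)\}\neq0\quad(t\in T).
\]
Its information is $J(t)=\mu(t)^2/\|\Psi(t,\cdot)\|_t^2$.

\paragraph{The local equation.}
Given $h$, take an $(h/\log N)$-net of $\Y$ with $O(h^{-s}\log^sN)$ points. Fix a point $y$ of the net, and put $Q=y+h\mathcal V$ and $V_i=(Y_i-y)/h$. We use a pilot sample $\mathcal D_0$ and a main sample $\mathcal D$. Let $\hat H$ be the empirical distribution function of the $X_i$ in $\mathcal D_0$ with $Y_i\in Q$, and let $\hat F_k$ be its margins. The pilot value $\tilde\nu$ minimizes $\|\hat H-C_t(\hat F_1,\dots,\hat F_n)\|_\infty$ over $t\in T$. Let $\hat\bg$ be the zero of
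\begin{equation}\label{eq:score}
\mathbf S_N(\bg)=\frac1{|\mathcal D|h^s}\sum_{i\in\mathcal D}\bK(V_i)\,Z_i\big(\bp(V_i)^\top\bg\big)
\end{equation}
in the ball $\|\bg-\tilde\nu\mathbf e_0\|\le\rho_0$, where $\rho_0$ is a small constant and $Z_i$ is specified below. If there is no unique zero, put $\hat\bg=\tilde\nu\mathbf e_0$. For $z\in\Y$ with nearest net point $y$, set $\hat\nu_h(z)=\bp((z-y)/h)^\top\hat\bg$.

If the margins are known, we take $X=U$, let $\mathcal D_0=\mathcal D$ be the whole sample, and put $Z_i(t)=\Psi(t,U_i)$. With $\Psi=\dot\ell$ and $\bK=(\int K_0\bp\bp^\top)^{-1}\bp K_0$, the equation $\mathbf S_N=0$ is the local likelihood equation with weight function $K_0$, in rescaled coefficients.

\paragraph{Unknown margins.}
Cut each coordinate into $m$ classes, as in polychoric estimation \citep{olsson}. For cut points $\eta=(\eta_{kl})$ with $0<\eta_{k1}<\dots<\eta_{k,m-1}<1$, let $\pi(t,\eta)$ be the vector of the $m^n$ cell probabilities under $C_t$. Put $\eta^0_{kl}=l/m$. An estimating function has \emph{order $q$} if there is a $C^\infty$ vector $w(t,\eta)$ such that $\Psi(t,u)$ is the entry of $w(t,\eta^0)$ for the cell containing $u$, and
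\begin{equation}\label{eq:order}
w(t,\eta')^\top\pi(t,\eta)=O(\|\eta-\eta'\|^q)
\end{equation}
uniformly for $t\in T'$ and $\eta,\eta'$ near $\eta^0$.

Let $W(t;\eta_1,\dots,\eta_d)$ be the polar form of the degree-$d$ Taylor polynomial of $w(t,\cdot)$ at $\eta^0$. This is the unique symmetric function, affine in each $\eta_j$, that equals the polynomial on the diagonal. If the polynomial is expanded about any point $\eta$ with symmetric $i$-linear coefficients $P_i$, then
\begin{equation}\label{eq:polar}
W=\sum_{i=0}^d\binom di^{-1}\sum_{j_1<\dots<j_i}P_i(\eta_{j_1}-\eta,\dots,\eta_{j_i}-\eta).
\end{equation}

Set aside disjoint auxiliary samples $\mathcal D_0,\dots,\mathcal D_d$, each of size $N_1$, and let $\mathcal D$ be the rest. Let $x_{kl}$ be the $l/m$ quantile of $\hat F_k$, and put $\eta_{kl}(z)=F_k(x_{kl}\mid z)$. Partition $\R^s$ into cubes of side $b$. On each cube, regress $1\{X_k\le x_{kl}\}$ by least squares on the polynomials in $Y$ of degree at most $\lceil\alpha\rceil-1$. Doing so with $\mathcal D_j$ gives an estimate $\hat\eta_j(z)$ of $\eta(z)$, for $j=1,\dots,d$.

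Use a polynomial basis that is orthonormal for the uniform distribution on the cube. Call the cube \emph{good} if all $d$ Gram matrices, divided by $N_1b^s$, have eigenvalues in $[c_f/2,2C_f]$, where $c_f$ and $C_f$ bound the covariate density. We define $Z_i(t)$ as the entry of
\[
W\big(t;\hat\eta_1(Y_i),\dots,\hat\eta_d(Y_i)\big)
\]
for the cell of $X_i$ determined by the $x_{kl}$. If the cube of $Y_i$ is not good, we put $Z_i=0$.

\section{Model Tuning}\label{sec:tuning}

\subsection{Marginal Smoothing}

Fix $\iota>0$ smaller than both $1/(2\beta+s)$ and $1/s-1/(2\beta+s)$. Put
\[
\lambda=\log\log N,\qquad N_1=\lfloor N/\lambda\rfloor,\qquad \iota'=\iota\min(\alpha,1)/3,\qquad d=q+\lceil1/\iota'\rceil .
\]
Then $|\mathcal D|/N\to1$. The side $b$, and the resulting error $R_N$ due to the margins, are
\[
\begin{array}{lll}
b=N^{-1/(2\alpha+s)},&R_N=N^{-\alpha/(2\alpha+s)}\log^2N&\text{if }q=1,\\[2pt]
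b=(\lambda^3/N)^{1/s},&R_N=(\lambda^3/N)^{q\alpha/s}&\text{if }q\ge2.
\end{array}
\]
For known margins put $R_N=0$.

\subsection{Bandwidth Selection}

Let $\mathcal H_N$ be any set of $O(\log^2N)$ bandwidths in $[N^{\iota-1/s},N^{-\iota}]$. To optimize the risk we take the geometric grid with ratio $1+1/\log N$, and aim at
\begin{equation}\label{eq:hstar}
h^*(y)=\Big\{\frac{2s\log N}{(2\beta+s)L^2Nf(y)J(\nu(y))}\Big\}^{1/(2\beta+s)},
\end{equation}
where $f$ is the density of $Y$ and $L$ bounds $[\nu]_\beta$. In \eqref{eq:hstar}, replace $f$ by a uniformly consistent kernel density estimator. Replace $\nu$ by the projection on $T$ of $\hat\nu_h$, computed with the largest $h\in\mathcal H_N$. Let $\hat h(y)$ be the element of $\mathcal H_N$ nearest to the result.

\section{Main Results}\label{sec:main}

For $S\subseteq\{1,\dots,n\}$ write $u_S=(u_j)_{j\in S}$ and $\partial_S=\prod_{j\in S}\partial/\partial u_j$.

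\begin{assumption}
The constants $L,M,c_f,C_f$ are positive and fixed.
\begin{enumerate}
\item[(C1)] The set $\Y$ is compact with nonempty interior. On an open neighborhood of it, $f$ is continuous and $c_f\le f\le C_f$.
\item[(C2)] The function $\nu$ maps $\R^s$ into $T$, and $[\nu]_\beta\le L$.
\item[(C3)] The map $t\mapsto C_t$ is injective. The map $t\mapsto\sqrt{c_t}$ is continuously differentiable in $L^2$, with derivative $\frac12\dot\ell_t\sqrt{c_t}\ne0$.
\item[(C4)] We have $c_t>0$ on $(0,1)^n$. For every $S$, the marginal copula of $U_S$ is $C^\infty$ in $(t,u_S)\in\R\times(0,1)^S$. For every $S$ and compact $\mathcal J\subset(0,1)$, the map $t\mapsto1\{u_S\in\mathcal J^S\}\,\partial_Sc_t/\sqrt{c_t}$ is continuous in $L^2$. For every $t$ and $k$, the function
\[
v\mapsto v^2(1-v)^2E_t\{(\partial_k\log c_t)^2\mid U_k=v\}
\]
is bounded.
\item[(C5)] Each $F_k(\cdot\mid y)$ is continuous, and $[F_k(x\mid\cdot)]_\alpha\le M$ for all $x$ and $k$.
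\end{enumerate}
\end{assumption}

We call a family \emph{regular} if it satisfies (C3) and (C4). Appendix~\ref{app:fam} shows that the Gaussian families, and the Clayton and Frank families with $\theta>0$, are regular in every dimension. Conditions (C1) and (C3) are assumed throughout, and $f$ is fixed. Let $\mathcal P_*$ be the model given by (C2) with $U$ observed. For a regular family, let $\mathcal P_\alpha$ be the model given by (C2) and (C5) with unknown margins.

For $0\le k\le n$, let $I_k(t)$ be the squared distance in $L^2(c_t)$ from $\dot\ell_t$ to the linear span of
\begin{equation}\label{eq:tangent}
\frac{\partial_S(a\,c_t)}{c_t},\qquad 1\le|S|\le k,\quad a(u)=\prod_{j\in S}a_j(u_j),\quad a_j\in C_c^\infty(0,1).
\end{equation}
Thus $I_0$ is the Fisher information and $I_1$ is the semiparametric information with unknown margins. The functions with $|S|\ge2$ will arise from rapidly oscillating margins. Finally, put
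\[
A_*=\sup\{g(0):[g]_\beta\le1,\ \|g\|_{L^2(\R^s)}\le1\},\qquad
\kappa=A_*L^{s/(2\beta+s)}\Big(\frac{2s}{2\beta+s}\Big)^{r}.
\]

The first two lemmas supply the estimating functions.

\begin{lemma}\label{lem:info}
Let $0<\varepsilon<1$.
\begin{enumerate}
\item[(i)] There is an estimating function with $J\ge(1-\varepsilon)I_0$ on $T$. For a regular family it can be chosen of order $1$.
\item[(ii)] For a regular family, $I_1$ is continuous and positive, and there is an estimating function of order $2$ with $J\ge(1-\varepsilon)I_1$ on $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Step functions on dyadic tables are dense in $L^2(c_t)$. For bounded $g$, the norm $\|g-\dot\ell_t\|_t$ is continuous in $t$. So, given $\varepsilon'>0$, there are finitely many step functions $g_j$ on a common table, and a smooth partition of unity $(\chi_j)$ on $T'$, with $\|g_j-\dot\ell_t\|_t\le\varepsilon'$ whenever $\chi_j(t)>0$. The function $\Psi=\sum_j\chi_j(t)(g_j-E_tg_j)$ satisfies $\|\Psi-\dot\ell_t\|_t\le\varepsilon'$. Since $J(t)$ is the squared norm of the projection of $\dot\ell_t$ on $\Psi(t,\cdot)$, we get $J\ge I_0-\varepsilon'^2$. This suffices because $I_0$ is continuous and positive. Under (C4), replacing $E_tg_j$ by $g_j^\top\pi(t,\eta)$ gives a smooth $w$ with $w(t,\eta)^\top\pi(t,\eta)=0$, which has order $1$.

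(ii) Fix $t$ and drop it from the notation. Put $Da=\sum_k\{a_k'(u_k)+a_k(u_k)\partial_k\log c\}$. Hardy's inequality states that $\int_0^1a_k^2\{v(1-v)\}^{-2}dv\le16\int_0^1a_k'^2$ on the Sobolev space $H^1_0(0,1)$. By (C4), $D$ is therefore bounded from $H_0^1(0,1)^n$ to $L^2(c)$, and $I_1=\inf_a\|\dot\ell-Da\|^2$ over that space. Integration gives
\begin{equation}\label{eq:cdf}
E\{Da\cdot1(U\le u)\}=\sum_{k:\,u_k<1}a_k(u_k)\,\partial_kC(u),\qquad u\in(0,1]^n.
\end{equation}
In particular $E(Da\mid U_k)=a_k'(U_k)$. Also $E(\dot\ell\mid U_k)=0$, as the margins of $C_t$ do not depend on $t$. Hence $\|a_k'\|_2\le\|\dot\ell-Da\|$. So $\|\dot\ell\|$ is at most a constant times $\|\dot\ell-Da\|$, and $I_1>0$.

Let $w(t,\eta)$ be the residual of $\partial_t\log\pi$ after projection, in $L^2(\pi)$, on the vectors $\partial\log\pi/\partial\eta_{kl}$. These vectors are linearly independent, because each $\eta_{kl}$ is a sum of entries of $\pi$. Thus $w$ is smooth. The left side of \eqref{eq:order} and its gradient in $\eta$ vanish at $\eta=\eta'$, so \eqref{eq:order} holds with $q=2$. Let $\mathcal F_m$ be the $\sigma$-field of the table $\eta^0$. By \eqref{eq:cdf}, $E(Da\mid\mathcal F_m)=\sum_{k,l}a_k(l/m)\,\partial\log\pi/\partial\eta_{kl}$. Therefore $\mu$ and $\|\Psi\|^2$ both equal
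\[
J_m=\min_a\|E(\dot\ell-Da\mid\mathcal F_m)\|^2\le I_1,
\]
which increases along $m=2,4,8,\dots$.

We show that $J_m\to I_1$. The minimum is attained at some $a^m$ that is linear between the knots $l/m$. Put $e_m=E(\dot\ell-Da^m\mid\mathcal F_m)$. Its conditional mean given the class of $U_k$ is $-(a^m_k)'$, so $\|(a_k^m)'\|_2^2\le I_1$. Along a subsequence, $a^m$ converges weakly to some $a$. Testing against step functions shows that $e_m\to\dot\ell-Da$ weakly. Thus $\lim J_m\ge\|\dot\ell-Da\|^2\ge I_1$.

As a function of $t$, $I_1$ is the supremum of the continuous functions $J_m$. By (C3) and (C4) it is also an infimum of continuous functions. It is therefore continuous, and Dini's theorem makes the convergence $J_m\to I_1$ uniform on $T$.
\end{proof}

\begin{lemma}\label{lem:arch}
The $n$-variate Clayton and Frank families have an estimating function of order $n$.
\end{lemma}

\begin{proof}
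Introduce coordinates $z_k$ and functions $A$ and $G$ as follows:
\[
\begin{array}{lllll}
\text{Clayton:}&z_k=u_k^{-\theta},&A=\sum_kz_k-n+1,&C=A^{-1/\theta},&G=A^{n-1+1/\theta};\\[3pt]
\text{Frank:}&z_k=1-e^{-\theta u_k},&A=1-\dfrac{\prod_kz_k}{(1-e^{-\theta})^{n-1}},&C=-\dfrac{\log A}\theta,&G=A^{n-1}.
\end{array}
\]
Let $\mathbf j$ be a multi-index with $1\le|\mathbf j|\le n-1$. By induction, $\partial_u^{\mathbf j}C$ is a linear combination of the functions $A^{-1/\theta-i}$ (Clayton) or $\{(1-A)/A\}^i$ (Frank), with $1\le i\le|\mathbf j|$. The coefficients depend only on those $u_k$ with $j_k>0$. Since $A$ is affine in each $z_k$,
\begin{equation}\label{eq:poly}
G\,\partial_u^{\mathbf j}C\text{ is a polynomial of degree at most $n-1$ in $z_k$ whenever }j_k=0.
\end{equation}

Take $m=n+2$. For $\mathbf l\in\{1,\dots,n+1\}^n$ put $\eta_{\mathbf l}=(\eta_{1l_1},\dots,\eta_{nl_n})$. Let $z_{kl}$ be the value of $z_k$ at $\eta_{kl}$, and set
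\[
v_{\mathbf l}(t,\eta)=G(\eta_{\mathbf l})\prod_{k=1}^n\prod_{l\ne l_k}(z_{kl_k}-z_{kl})^{-1}.
\]
Then $\sum_{\mathbf l}v_{\mathbf l}\,g(\eta_{\mathbf l})$ is obtained by applying to $Gg$ the divided difference of order $n$ in each $z_k$. Define the entry of $w$ for the cell $\mathbf i$ as $\sum_{\mathbf l}v_{\mathbf l}\{1(\mathbf i\le\mathbf l)-C_t(\eta_{\mathbf l})\}$. This is smooth, and
\[
w(t,\eta')^\top\pi(t,\eta)=\sum_{\mathbf l}v_{\mathbf l}(t,\eta')\{C_t(\eta_{\mathbf l})-C_t(\eta'_{\mathbf l})\}.
\]
Expand $C_t(\eta_{\mathbf l})$ about $\eta'_{\mathbf l}$. A term with $1\le|\mathbf j|\le n-1$ has some $j_k=0$, so its increments do not involve $l_k$. Its sum over $l_k$ vanishes by \eqref{eq:poly}. This proves \eqref{eq:order} with $q=n$.

It remains to check that $\mu=\sum_{\mathbf l}v_{\mathbf l}\,\partial_tC_t(\eta^0_{\mathbf l})\ne0$. In both families
\[
G\,\partial_\theta C=\theta^{-2}A^{n-1}\log A-\theta^{-1}A^{n-2}\partial_\theta A .
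\]
The last term is a sum of functions, each a polynomial of degree at most $n-1$ in some $z_k$, so it is annihilated. The $n$th derivative of $A^{n-1}\log A$ in $A$ is $(n-1)!/A$.

For Clayton, the Hermite--Genocchi formula expresses the iterated divided difference as a positive multiple of an average of the derivative of order $n^2$. That derivative has constant nonzero sign for $A>0$.

For Frank, expand $A^{n-1}\log A$ in powers of $1-A$, which is a positive multiple of $\prod_kz_k$ and is less than one. The coefficients of the powers $i\ge n$ all have sign $(-1)^n$. At positive nodes, the $n$th divided difference of $z^i$ is zero for $i<n$ and positive for $i\ge n$. So the sum is again nonzero.
\end{proof}

From now on, constants in $O(\cdot)$ and $\lesssim$, and sequences written $o(1)$, are deterministic and uniform over the model, the net and $\mathcal H_N$. An event holds \emph{with overwhelming probability} (w.o.p.) if, with the same uniformity, its complement has probability smaller than every power of $1/N$ for large $N$.

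Fix $h\in\mathcal H_N$ and a net point $y$. Let $E'_z$ be the expectation over one main observation, given $Y=z$ and the auxiliary samples. For known margins we condition on $Y=z$ only. Put $\sigma_h=\{\log N/(Nh^s)\}^{1/2}$ and
\[
\Xi=\sup_{t\in T'}\big\{|Z(t)-\Psi(t,U)|+|\partial_tZ(t)-\partial_t\Psi(t,U)|\big\}.
\]

\begin{lemma}\label{lem:aux}
Consider $\mathcal P_*$ with any estimating function, or $\mathcal P_\alpha$ with one of order $q$. Then $Z$ and $\partial_tZ$ are bounded, and w.o.p.
\begin{enumerate}
\item[(i)] $\tilde\nu-\nu(y)=o(1)$;
\item[(ii)] $h^{-s}\int_QE_z'\Xi\,dz=o(1)$;
\item[(iii)] $h^{-s}\int\bK((z-y)/h)\,\Upsilon(z)f(z)\,dz=O(R_N)+o(\sigma_h)$, where $\Upsilon(z)=E'_zZ(\nu(z))$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The pilot.} A bounded function with bounded $[\cdot]_\alpha$ is H\"older continuous with exponent $\min(\alpha,1)$. So the margins vary by $O(h^{\min(\alpha,1)})$ over $Q$, and the joint conditional distribution function varies by $o(1)$. W.o.p.\ the number of pilot points in $Q$ is of order $N_1h^s\gtrsim N^\iota/\lambda$. Given this number, they are independent draws from the law of $X$ given $Y\in Q$. By the Vapnik--Chervonenkis inequality, $\hat H$ is w.o.p.\ within $O(\log N/\sqrt{N_1h^s})$ of that law. Hence $\|C_{\tilde\nu}-C_{\nu(y)}\|_\infty=o(1)$, and (i) follows from injectivity and compactness.

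For known margins, $\Xi=\Upsilon=0$ and the proof is complete. For unknown margins the same bounds give, w.o.p.,
\begin{equation}\label{eq:eta}
\sup_{z\in Q}\|\eta(z)-\eta^0\|\le N^{-\iota'}.
\end{equation}

\emph{The polar form.} Let $\|\eta-\eta^0\|\le N^{-\iota'}$. By \eqref{eq:order}, the derivatives of order $i<q$ of $x\mapsto w(t,x)^\top\pi(t,\eta)$ vanish at $x=\eta$. Replacing $w$ by its Taylor polynomial changes them by $O(N^{-\iota'(d+1-i)})=O(1/N)$. Thus \eqref{eq:polar} gives, for bounded $\eta_1,\dots,\eta_d$,
\begin{equation}\label{eq:W}
|W(t;\eta_1,\dots,\eta_d)^\top\pi(t,\eta)|\lesssim\max_j\|\eta_j-\eta\|^q+1/N.
\end{equation}

\emph{The cubes.} Condition on $\mathcal D_0$ and on the covariates of $\mathcal D_1,\dots,\mathcal D_d$. On a good cube, $\hat\eta_j(z)$ is a weighted sum of $O(N_1b^s)$ independent indicator vectors. The weights are $O(1/(N_1b^s))$ and reproduce polynomials of degree at most $\lceil\alpha\rceil-1$. Hence $\hat\eta_j$ is bounded, and so are $Z$ and $\partial_tZ$. By (C5), the conditional mean $\bar\eta_j$ of $\hat\eta_j$ satisfies
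\begin{equation}\label{eq:mom}
\|\bar\eta_j(z)-\eta(z)\|\lesssim b^\alpha,\qquad E\|\hat\eta_j(z)-\bar\eta_j(z)\|^4\lesssim(N_1b^s)^{-2}.
\end{equation}
On good cubes,
\[
\Upsilon(z)=W\big(\nu(z);\hat\eta_1(z),\dots,\hat\eta_d(z)\big)^\top\pi\big(\nu(z),\eta(z)\big),
\]
and elsewhere $\Upsilon=0$. Given $Y=z$, the cell of $X$ differs from the cell of $U$ in the table $\eta^0$ with probability $O(\|\eta(z)-\eta^0\|)$. Since $W(t;\eta^0,\dots,\eta^0)=w(t,\eta^0)$, we have for $z\in Q$ in a good cube
\begin{equation}\label{eq:Xi}
E_z'\Xi\lesssim\max_j\|\hat\eta_j(z)-\eta(z)\|+N^{-\iota'}.
\end{equation}

\emph{The case $q=1$.} Here $N_1b^s\asymp N^{2\alpha/(2\alpha+s)}/\lambda$. By Bernstein's inequality, all cubes meeting $Q$ are good w.o.p. Hoeffding's inequality for the fitted coefficients, with \eqref{eq:mom}, gives $\sup_Q\|\hat\eta_j-\eta\|\lesssim R_N$ w.o.p. Now \eqref{eq:Xi} gives (ii) and \eqref{eq:W} gives (iii).

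\emph{The case $q\ge2$.} Here $N_1b^s\sim\lambda^2$, and the number of cubes meeting $Q$ is of order $(h/b)^s\ge N^\iota/\lambda^3$. Suppose first that the $d$ sample sizes were independent Poisson variables with mean $N_1$. The cubes would be independent, and by Chebyshev's inequality each would fail to be good with probability $O(\lambda^{-2})$. By Hoeffding's inequality, at most a fraction $1/\lambda$ would fail, w.o.p. Conditioning on the sizes being $N_1$ multiplies probabilities by $O(N^{d/2})$, so the same holds for the actual samples.

Under the conditioning used for \eqref{eq:mom}, different cubes are independent, and the right side of \eqref{eq:Xi} is bounded with mean $o(1)$. Hoeffding's inequality gives (ii).

For (iii), note that $\hat\eta_1,\dots,\hat\eta_d$ are conditionally independent and $W$ is affine in each. So $E\Upsilon(z)$ is obtained by replacing each $\hat\eta_j$ by $\bar\eta_j$. By \eqref{eq:W} and \eqref{eq:mom},
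\[
|E\Upsilon(z)|\lesssim b^{q\alpha}+1/N=R_N+1/N,\qquad E\Upsilon(z)^2\lesssim\lambda^{-4}.
\]
The integral in (iii) is a sum over cubes of independent terms of size $O(\lambda^3/(Nh^s))$. Their total variance is $O((b/h)^s\lambda^{-4})=O(1/(\lambda Nh^s))$. By Bernstein's inequality, outside an event of probability $O(N^{-\sqrt\lambda})$, the deviation from the mean is $O(\lambda^{-1/4}\sigma_h+\lambda^{7/2}\sigma_h^2)=o(\sigma_h)$.
\end{proof}

\begin{theorem}\label{thm:bound}
Consider $\mathcal P_*$ with any estimating function, or $\mathcal P_\alpha$ with one of order $q$. Let $\rho_0$ be small enough and let $\varepsilon>0$. With probability tending to one uniformly over the model,
\begin{equation}\label{eq:bound}
|\hat\nu_h(y)-\nu(y)|\le(1+\varepsilon)\Bigg\{B(K)Lh^\beta+\|K\|_2\sqrt{\frac{2s\log(1/h)}{Nh^sf(y)J(\nu(y))}}\Bigg\}+O(R_N)
\end{equation}
simultaneously for all $y\in\Y$ and $h\in\mathcal H_N$.
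\end{theorem}

\begin{proof}
Fix $h$ and a net point $y$, and put $t_0=\nu(y)$. For unknown margins, condition on auxiliary samples for which Lemma~\ref{lem:aux} holds. Write $\mathbb A=(|\mathcal D|h^s)^{-1}\sum_{i\in\mathcal D}$. By Bernstein's inequality, $\mathbb A$ applied to a bounded variable that vanishes for $Y\notin Q$ is w.o.p.\ within $o(1)$ of its mean.

\emph{Derivative bound.} Let $\mathrm{osc}_\rho(u)$ be the modulus of continuity of $\partial_t\Psi(\cdot,u)$ on $T'$. By dominated convergence and Dini's theorem, $\varpi(\rho)=\sup_{t\in T}E_t\,\mathrm{osc}_\rho(U)$ tends to $0$ with $\rho$. For $|t-t_0|\le\rho$,
\[
|\partial_tZ_i(t)-\partial_t\Psi(t_0,U_i)|\le\Xi_i+\mathrm{osc}_\rho(U_i).
\]
Also $E_{\nu(z)}\partial_t\Psi(t_0,U)=-\mu(t_0)+o(1)$ on $Q$. So for deterministic $\rho$, and any deterministic $g=O(1)$ supported in $\mathcal V$, Lemma~\ref{lem:aux}(ii) gives w.o.p.
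\begin{equation}\label{eq:deriv}
\sup_{|t_i-t_0|\le\rho}\Big|\mathbb A\{g(V_i)\,\partial_tZ_i(t_i)\}+f(y)\mu(t_0)\int g\Big|\lesssim\varpi(\rho)+o(1).
\end{equation}

\emph{Score bound.} Let $\bp(v)^\top\bg^*$ be the Taylor polynomial of $v\mapsto\nu(y+hv)$ at $0$. Its remainder $\mathrm{rem}(v)$ is $O(h^\beta)$ on $\mathcal V$. Put $\mathbf S^0=\mathbb A\{\bK(V_i)Z_i(\nu(Y_i))\}$. The mean value theorem and \eqref{eq:deriv}, with $\rho=1/\log N$ and $g$ an entry of $h^{-\beta}\bK\,\mathrm{rem}$, give
\[
\Delta:=\frac{\mathbf S_N(\bg^*)}{f(y)\mu(t_0)}=\frac{\mathbf S^0}{f(y)\mu(t_0)}+\int\bK\,\mathrm{rem}+o(h^\beta).
\]
The first entry of the integral is at most $B(K)Lh^\beta$ in absolute value.

By Lemma~\ref{lem:aux}(iii), $\mathbf S^0$ has mean $O(R_N)+o(\sigma_h)$. By part (ii), the first entry of $\mathbf S^0/\{f(y)\mu(t_0)\}$ has variance at most
\[
(1+o(1))\,\|K\|_2^2/\{Nh^sf(y)J(t_0)\}.
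\]
Its summands are $O(1/(Nh^s))$. By Bernstein's inequality, for large $N$ it deviates from its mean by more than $1+\varepsilon/2$ times the second term in braces in \eqref{eq:bound} with probability at most $2h^{s(1+\varepsilon/2)}$. Each other entry deviates by $O(\sigma_h)$, with the same exceptional probability. Since $h\le N^{-\iota}$, these probabilities sum to $o(1)$ over all net points and bandwidths. Outside the exceptional events, $\|\Delta\|\lesssim h^\beta+\sigma_h+R_N$, which is at most a negative power of $N$.

\emph{Solving the equation.} Apply \eqref{eq:deriv} to the entries of $\bK\bp^\top$. For small $\rho_0$, the map $\bg\mapsto\bg+\mathbf S_N(\bg)/\{f(y)\mu(t_0)\}$ has Lipschitz constant at most $1/2$ on $\|\bg-t_0\mathbf e_0\|\le2\rho_0$. It maps the ball $\|\bg-\bg^*\|\le2\|\Delta\|$ into itself. Its unique fixed point therefore lies in that ball, and equals $\hat\bg$ by Lemma~\ref{lem:aux}(i). On the smaller ball, \eqref{eq:deriv} with $\rho=1/\log N$ shows that the Lipschitz constant is $o(1)$. Hence $\hat\bg-\bg^*=\Delta+o(\|\Delta\|)$.

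Finally, for $\|z-y\|\le h/\log N$,
\[
\hat\nu_h(z)-\nu(z)=\mathbf e_0^\top(\hat\bg-\bg^*)+o(\|\hat\bg-\bg^*\|)+o(h^\beta).
\]
Since $\log(1/h)\asymp\log N$, and $f$ and $J$ are continuous and positive, \eqref{eq:bound} follows.
\end{proof}

\begin{remark}
For known margins and a bounded score with a bounded continuous $t$-derivative, take $\Psi=\dot\ell$ and $\beta=p+1$. Then \eqref{eq:bound} gives \eqref{eq:muia}, with explicit constants, for the local likelihood root computed on the net. Neither odd $p$ nor a derivative of order $p+2$ is needed. The curvature of the criterion is derived in \eqref{eq:deriv}, whereas \citet{muia} assumes it.
\end{remark}

We turn to lower bounds. The next lemma shows that the functions \eqref{eq:tangent} eventually remove all the information.

\begin{lemma}\label{lem:zero}
For every regular family, $I_n=0$. For Gaussian families, $I_2=0$.
\end{lemma}

\begin{proof}
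Fix $t$, and let $e$ be the residual of $\dot\ell$ after projection on the closed span of \eqref{eq:tangent} with $k=n$. Then $e$ has mean zero, and $\int e\,\partial_S(ac)=0$ for all $S$ and $a$ in \eqref{eq:tangent}. We show by downward induction on $|S|$ that $\partial_Se=0$ as a distribution on $(0,1)^n$, for every nonempty $S$. The case $|S|=1$ then gives $e=0$.

Suppose that $\partial_j\partial_Se=0$ for all $j\notin S$; this is vacuous for the full set. Then $\partial_Se$ does not depend on $u_{S^c}$. Let $e_S(u_S)$ be the average of $e$ against a smooth, compactly supported probability density in $u_{S^c}$. It is locally square integrable, and $\partial_S(e-e_S)=0$.

Test this identity against $a\,c\,\chi(u_{S^c})$, where the cutoffs $\chi$ increase to one. On the strip where $a\ne0$, both $e-e_S$ and $\partial_S(ac)/c$ belong to $L^2(c)$. Dominated convergence gives $\int(e-e_S)\,\partial_S(ac)=0$. Hence, with $c_S$ the marginal density of $U_S$,
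\[
0=\int e_S\,\partial_S(ac)\,du=\int e_S\,\partial_S(ac_S)\,du_S .
\]
Product test functions determine a distribution, and $c_S$ is smooth and positive. So $\partial_Se_S=0$, and therefore $\partial_Se=0$.

For a Gaussian family, pass to the normal scores $x_j=\Phi^{-1}(u_j)$, with joint density $\varphi_\Sigma$. The functions \eqref{eq:tangent} become $\partial_{x_S}(\tilde a\varphi_\Sigma)/\varphi_\Sigma$, where $\tilde a$ is any product of test functions on $\R$. The identity of \citet{plackett} states that $\partial_t\varphi_\Sigma=\sum_{j<k}\dot\Sigma_{jk}\,\partial_{x_j}\partial_{x_k}\varphi_\Sigma$. Take $\tilde a=\chi(x_j/R)\chi(x_k/R)$ with $\chi(0)=1$, and let $R\to\infty$. By dominated convergence, $\dot\ell$ lies in the closed span for $k=2$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $y_0$ and $t_0$ be interior points of $\Y$ and $T$. Assume one of the following:
\begin{enumerate}
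\item[(a)] $k=0$, and the model is $\mathcal P_*$ or any $\mathcal P_\alpha$;
\item[(b)] $k=1$, and the model is $\mathcal P_\alpha$ with $\alpha<\beta$;
\item[(c)] $2\le k\le n$, and the model is $\mathcal P_\alpha$ with $\alpha<rs/k$.
\end{enumerate}
For every number $I>I_k(t_0)$ there are cubes $\mathcal B_N$ shrinking to $y_0$, and submodels $\mathcal Q_N$ on which $\|\nu-t_0\|_\infty=o(1)$, such that
\[
\inf_{\hat\nu}\sup_{P\in\mathcal Q_N}P\Big[\sup_{\mathcal B_N}|\hat\nu-\nu|\ge\kappa\Big\{\frac{\log N}{Nf(y_0)I}\Big\}^r\Big]\to1 .
\]
\end{lemma}

\begin{proof}
Write $c=c_{t_0}$ and $\dot\ell=\dot\ell_{t_0}$. Choose $I'<I$ and a finite sum $\xi$ of functions \eqref{eq:tangent} such that $e=\dot\ell-\xi$ has $\|e\|_{t_0}^2<I'$. In case (a), $\xi=0$.

\emph{Step 1: the calibration functions.} Let $h$ be given by \eqref{eq:hstar} with $f(y_0)I'$ in place of $fJ$, and put $\delta=Lh^\beta$. Then
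\begin{equation}\label{eq:delta}
A_*\delta=\kappa\Big\{\frac{\log N}{Nf(y_0)I'}\Big\}^r,\qquad Nh^sf(y_0)\delta^2\sim\frac{2s\log(1/h)}{I'}.
\end{equation}
By Lemma~\ref{lem:rec} there is a compactly supported $g$ with $[g]_\beta\le1$, $\|g\|_2\le1$ and $g(0)\ge A_*(I'/I)^r$. Let $\mathcal B_N$ be centered at $y_0$ with side $1/\log N$. Choose a set $\mathcal C\subset\mathcal B_N$ of $h^{-s+o(1)}$ points, at mutual distance at least $h\log N$. For independent uniform signs $\omega_y$, put
\[
\nu_\omega(z)=t_0+\sum_{y\in\mathcal C}\omega_y\tau_y(z),\qquad \tau_y(z)=\delta g((z-y)/h).
\]
Within one bump, the H\"older quotients are at most $L$. Between different bumps they are $o(1)$, by the spacing. So (C2) holds for large $N$. An estimator with error less than $\delta g(0)$ on $\mathcal B_N$ recovers every sign. It suffices to show that the probability of doing so tends to zero.

\emph{Step 2: the margins.} All margins are supported on $[0,1]$. In case (a) they are uniform. In case (b), write $\xi=\sum_j\partial_j(a_jc)/c$ and put
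\[
F_j(x\mid z)=x-\{\nu_\omega(z)-t_0\}a_j(x).
\]
Then (C5) holds for large $N$, because $[\nu_\omega]_\alpha\lesssim\delta h^{-\alpha}\to0$.

In case (c), write $\xi=\sum_{l=1}^{l_0}\partial_{S_l}(c\prod_{j\in S_l}a_{lj})/c$, and put $a_{lj}=0$ for $j\notin S_l$. Fix $\epsilon>0$ with $k\alpha(1+\epsilon)<rs$, and set
\[
b=N^{-(1+\epsilon)/s},\qquad \sigma=b^\alpha/\log N,\qquad\text{so that}\quad \delta/\sigma^k\to0 .
\]
Let $\chi=\chi_N$ be smooth, with values in $[0,1]$ and support inside the unit cube centered at $0$. Choose it equal to one on all but a fraction $o(1)$ of that cube, with $[\chi]_\alpha=o(\log N)$.

Partition $\R^s$ into cubes of side $b$. For each cube that meets the support of some $\tau_y$, let $z_0$ be its center. Independently over such cubes, draw $(l,\zeta)$ from $\{1,\dots,l_0\}\times[-\sigma,\sigma]^n$ with density
\begin{equation}\label{eq:prior}
1-\omega_y\,\tau_y(z_0)\,l_0\prod_{j\in S_l}(3\zeta_j/\sigma^2)
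\end{equation}
relative to the uniform distribution. This integrates to one, and it is positive because $\delta/\sigma^k\to0$. On the cube put
\[
F_j(x\mid z)=x+\zeta_j\,\chi((z-z_0)/b)\,a_{lj}(x),
\]
and elsewhere use uniform margins. The seminorm in (C5) is $O(\sigma b^{-\alpha}[\chi]_\alpha)=o(1)$. In each case, let $\mathcal Q_N$ consist of all the laws so constructed.

\emph{Step 3: Hellinger distances.} Condition on the covariates. A \emph{block} attached to $y\in\mathcal C$ is, in cases (a) and (b), one observation in the support of $\tau_y$. In case (c) it is the nonempty set of observations in one cube meeting that support. Given $\omega$, the blocks are independent. A block attached to $y$ has density $\pp_+$ or $\pp_-$ according to $\omega_y$, and the other observations carry no information on $\omega$.

In case (c), $Nb^s=N^{-\epsilon}$. So there is a constant $j_0$ such that, with probability tending to one, no block has more than $j_0$ members. Call a block \emph{simple} if it has one member and, in case (c), $\chi=1$ at that member. We claim that
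\begin{align}
\|\sqrt{\pp_+}-\sqrt{\pp_-}\|_2&\lesssim\delta&&\text{for blocks of size at most }j_0,\label{eq:h1}\\
\|\sqrt{\pp_+}-\sqrt{\pp_-}-\tau e\sqrt c\|_2&=o(\delta)&&\text{for simple blocks},\label{eq:h2}
\end{align}
where $\tau$ is the value of $\tau_y$ at the member. In case (a) this follows from (C3).

For the other cases, let $\pp_{t,\zeta}$ be the density of $C_t(x_1+\zeta_1a_1(x_1),\dots,x_n+\zeta_na_n(x_n))$, for one of the finitely many vectors $a$ in use and small $\zeta$. Let $\mathcal J\subset(0,1)$ be a compact interval containing all their supports. The function
\[
\mathcal M=\dot\ell^2c+\sum_{S\subseteq\{1,\dots,n\}}1\{u_S\in\mathcal J^S\}(\partial_Sc)^2/c
\]
is integrable by (C3) and (C4). Let $\Omega$ be either $(0,1)^n$ or the complement in it of a cube $[v,1-v]^n\supset\mathcal J^n$. The substitution $u_j=x_j+\zeta_ja_j(x_j)$ preserves $\Omega$. With the product rule, it gives
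\begin{equation}\label{eq:tail}
\int_\Omega\frac{(\partial_{\zeta_S}\pp_{t_0,\zeta})^2}{\pp_{t_0,\zeta}}\lesssim\int_\Omega\mathcal M,\qquad
\int_\Omega\big(\sqrt{\pp_{t_0+\tau,\zeta}}-\sqrt{\pp_{t_0,\zeta}}\big)^2\lesssim\tau^2\Big\{\int_\Omega\mathcal M+o(1)\Big\}.
\end{equation}
Moreover, at $\zeta=0$ we have $\partial_{\zeta_S}\pp_{t_0,\zeta}=\partial_S(c\prod_{j\in S}a_j)$.

In case (b), $\pp_\pm=\pp_{t_0\pm\tau,\mp(\tau,\dots,\tau)}=c\pm\tau ec+o(\delta)$, uniformly on compact subsets of $(0,1)^n$. Use the second bound in \eqref{eq:tail} for the change in $t$, and integrate the first along the segment in $\zeta$. This gives
\begin{equation}\label{eq:tail2}
\int_\Omega(\sqrt{\pp_+}-\sqrt{\pp_-})^2\lesssim\delta^2\Big\{\int_\Omega\mathcal M+o(1)\Big\}.
\end{equation}
Thus \eqref{eq:h1} holds, and letting $v\to0$ after $N\to\infty$ gives \eqref{eq:h2}.

In case (c), let $P_{l,\zeta}$ be the product density of the block given $(l,\zeta)$, when all copula parameters equal $t_0$. Let $\qq_\pm$ be its mixture under \eqref{eq:prior}, and $\qq_0$ its mixture under the uniform distribution. Integration by parts in each $\zeta_j$, $j\in S_l$, yields
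\[
\qq_\pm=\qq_0\mp\tau_y(z_0)\,\Gamma,\qquad
\Gamma=\sum_l\mathsf E\Big[\prod_{j\in S_l}\tfrac32\big(1-\zeta_j^2/\sigma^2\big)\ \partial_{\zeta_{S_l}}P_{l,\zeta}\Big],
\]
where $\mathsf E$ averages over uniform $\zeta$. The weight in the bracket is bounded and has mean one. By the Cauchy--Schwarz inequality,
\[
(\sqrt{\qq_\pm}-\sqrt{\qq_0})^2\lesssim\delta^2\,\Gamma^2/\qq_0\lesssim\delta^2\sum_l\mathsf E\big[(\partial_{\zeta_{S_l}}P_{l,\zeta})^2/P_{l,\zeta}\big].
\]
The product rule and the first bound in \eqref{eq:tail} show that the integral of the right side is $O(\delta^2)$.

The densities $\pp_\pm$ and $\qq_\pm$ use the same mixing law. Squared Hellinger distance is jointly convex and is subadditive over products. So the second bound in \eqref{eq:tail} gives $\|\sqrt{\pp_\pm}-\sqrt{\qq_\pm}\|_2\lesssim\delta$, which proves \eqref{eq:h1}.

For a simple block, the same inequalities integrated over $\Omega$ give \eqref{eq:tail2}. Uniformly on compact sets, $\qq_0\to c$, $\Gamma\to\xi c$ and $\pp_\pm-\qq_\pm=\pm\tau\dot\ell c+o(\delta)$. Also $\tau_y(z_0)=\tau+o(\delta)$, since $b/h\to0$. Thus $\pp_\pm=\qq_0\pm\tau ec+o(\delta)$ on compact sets, and \eqref{eq:h2} follows as before.

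\emph{Step 4: recovering the signs.} Let $\mathsf H^2$ and $\mathsf T$ be the quantities of Lemma~\ref{lem:test} for a block. Always $\mathsf T\le\mathsf H^2$. For simple blocks, the ratio $|\sqrt{\pp_+}-\sqrt{\pp_-}|/(\sqrt{\pp_+}+\sqrt{\pp_-})$ is at most one and tends to zero in measure on $\{c>0\}$. So \eqref{eq:h2} gives $\mathsf T=o(\delta^2)$.

Fix $y\in\mathcal C$. The expected number of nonsimple blocks attached to $y$ is $o(Nh^s)$, because $Nb^s\to0$ and $\chi\ne1$ on a vanishing fraction of each cube. By the inequalities of Markov and Chebyshev and by \eqref{eq:delta}, the blocks attached to $y$ satisfy
\[
\sum\mathsf H^2\le\{\|e\|_{t_0}^2/I'+o(1)\}\,2s\log(1/h),\qquad\sum\mathsf T=o(\log N)
\]
with probability tending to one, uniformly in $y$. By Markov's inequality, with probability tending to one these bounds hold for at least half of the points of $\mathcal C$.

Let $\gamma_y$ be the integral of the minimum of the two joint densities of the blocks attached to $y$. For those points, Lemma~\ref{lem:test} gives $\gamma_y\ge h^{s\|e\|^2_{t_0}/I'+o(1)}$. Hence $\sum_y\gamma_y\to\infty$ in probability. Given the covariates, the prior and the likelihood factor over $y$. The largest probability of recovering all signs is therefore $\prod_y(1-\gamma_y/2)$, whose expectation tends to zero.
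\end{proof}

For a positive function $I$, define the normalized uniform error
\[
\mathcal E_N(\hat\nu;I)=\sup_{y\in\Y}\Big\{\frac{Nf(y)\,I(\nu(y))}{\log N}\Big\}^r|\hat\nu(y)-\nu(y)|.
\]
Say that \emph{the known-margin rate is attainable} in a model if some estimator satisfies $\sup_{\Y}|\hat\nu-\nu|=O_p((\log N/N)^r)$ uniformly over that model.

\begin{theorem}\label{thm:main}
\textnormal{(a) Exact risk.} Let $(\mathcal P,I)$ be one of
\[
(\mathcal P_*,I_0),\qquad(\mathcal P_\alpha,I_0)\text{ with }\alpha>\beta,\qquad(\mathcal P_\alpha,I_1)\text{ with }rs/2\le\alpha<\beta .
\]
Then, with the infimum taken over all estimators,
\[
\lim_{N\to\infty}\inf_{\hat\nu}\sup_{P\in\mathcal P}P\{\mathcal E_N(\hat\nu;I)>x\}=
\begin{cases}0,&x>\kappa,\\1,&x<\kappa.\end{cases}
\]
For each $x>\kappa$, the limit $0$ is attained by $\hat\nu_{\hat h(y)}(y)$ with suitable $K$ and $\Psi$.

\smallskip\noindent
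\textnormal{(b) Thresholds.} For every regular family, the known-margin rate is attainable in $\mathcal P_\alpha$ if $\alpha\ge rs/2$, and is not attainable if $\alpha<rs/n$. It is attainable
\begin{enumerate}
\item[(i)] if and only if $\alpha\ge rs/2$, for regular bivariate families and for Gaussian families of any dimension;
\item[(ii)] if and only if $\alpha\ge rs/n$, for the $n$-variate Clayton and Frank families.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} By Theorem~\ref{thm:bound}, the preliminary estimate of $\nu$ in Section~\ref{sec:tuning} is uniformly consistent. Hence $\hat h/h^*\to1$ in probability, uniformly on $\Y$ and over the model. Since \eqref{eq:bound} is simultaneous in $h$, it applies at $h=\hat h(y)$. There both $Lh^\beta$ and the square root in \eqref{eq:bound} equal
\[
(1+o_p(1))\,\frac{\kappa}{A_*}\Big\{\frac{\log N}{Nf(y)J(\nu(y))}\Big\}^r .
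\]
We have $R_N=o((\log N/N)^r)$ if $q=1$ and $\alpha>\beta$. The same holds if $q\ge2$ and $\alpha\ge rs/q$, because then $R_N\le(\lambda^3/N)^r$ and $\lambda^3=o(\log N)$. In these cases, and for known margins,
\[
\mathcal E_N(\hat\nu_{\hat h};J)\le\kappa\,\{B(K)+\|K\|_2\}/A_*+o_p(1).
\]
Choose $K$ by Lemma~\ref{lem:rec} and $\Psi$ by Lemma~\ref{lem:info}. This proves the upper bounds in (a), and attainability for all $\alpha\ge rs/2$. For the Clayton and Frank families, Lemma~\ref{lem:arch} allows $q=n$, with $J$ continuous and positive on $T$. This gives attainability for $\alpha\ge rs/n$.

\emph{Lower bounds.} For (a), apply Lemma~\ref{lem:lower} with $k=0$ or $k=1$ and a number slightly larger than $I_k(t_0)$. On $\mathcal B_N$, the product $f(y)I_k(\nu(y))$ converges uniformly to $f(y_0)I_k(t_0)$, so the limit is $1$ for $x<\kappa$. For (b), Lemma~\ref{lem:zero} lets us apply Lemma~\ref{lem:lower}(c) with any positive number $I$, taking $k=n$ in general and $k=2$ for Gaussian families. The uniform error then exceeds any fixed multiple of $(\log N/N)^r$ with worst-case probability tending to one.
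\end{proof}

\begin{corollary}
Let $\vartheta$ be continuously differentiable on $T$ with $\vartheta'\ne0$. Theorem~\ref{thm:main} holds for the estimation of $\vartheta(\nu(y))$, with the error at $y$ divided by $|\vartheta'(\nu(y))|$. This covers the copula parameter $\theta(y)$ and Kendall's tau, whenever they are such functions of $\nu(y)$.
\end{corollary}

\begin{proof}
Projection on $T$ or on $\vartheta(T)$ does not increase the error. After projection, $\hat\nu\mapsto\vartheta(\hat\nu)$ is a bijection between estimators. By the mean value theorem, the ratio of the two errors tends to one uniformly as either error tends to zero.
\end{proof}

\section{Numerical Illustration}\label{sec:num}

The values below are computed from the formulas, not simulated. For $s=1$ and $\beta\le1$, the extremal function is $(A_*-|y|^\beta)_+$. This gives $\kappa=L^{1/(2\beta+1)}\{(\beta+1)/(2\beta^2)\}^r$, the constant of \citet{korostelev}.

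For the bivariate Gaussian copula with correlation $\theta=\tanh t$, we have $I_0=1+\theta^2$ and $I_1=1$ \citep{kw}. Unknown margins with $rs/2\le\alpha<\beta$ therefore multiply the minimax error envelope by exactly $\{1+\theta(y)^2\}^r$. For $\beta=2$ and $s=1$, this factor is below $1.32$.

Table~\ref{tab} gives the thresholds for $\beta=2$. The simulations of \citet{muia} use a bivariate Frank copula with $s=1$ and a local linear fit. In that model, margins with H\"older exponent $1/5$ already permit the rate $(\log N/N)^{2/5}$, and no smaller exponent does.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
&&Gaussian&\multicolumn{3}{c}{Clayton or Frank}\\
$s$&$r$&any $n$&$n=2$&$n=3$&$n=10$\\
\midrule
1&$2/5$&$1/5$&$1/5$&$2/15$&$1/25$\\
4&$1/4$&$1/2$&$1/2$&$1/3$&$1/10$\\
12&$1/8$&$3/4$&$3/4$&$1/2$&$3/20$\\
\bottomrule
\end{tabular}
\caption{\it Smallest marginal smoothness $\alpha$ at which the known-margin rate is attainable, for $\beta=2$.}\label{tab}
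\end{table}

\section{Discussion}\label{sec:disc}

Unknown margins affect uniform estimation in two ways. Once they are rougher than $\nu$, they lower the information from $I_0$ to $I_1$, which changes the constant but not the rate. Once they can oscillate enough between neighboring observations, their joint oscillation imitates a change in dependence, and the rate is lost. For Gaussian copulas, pairs of margins suffice for this imitation. For Clayton and Frank copulas all $n$ margins must take part, so the effect is of order $n$ in the amplitude. The thresholds themselves are attainable because the uniform rate contains a power of $\log N$, while $R_N$ contains only a power of $\log\log N$.

Several questions remain. At $\alpha=\beta$, our upper bound uses $I_1$ and our lower bound uses $I_0$. For the Clayton and Frank families with $rs/n\le\alpha<rs/2$, we obtain the rate but not the constant. Below the thresholds, Theorem~\ref{thm:bound} gives the rate $N^{-q\alpha/s}$ up to a power of $\log\log N$, and we do not claim that it is optimal. Finally, the tuning uses the smoothness parameters and is designed for the asymptotic analysis. A version for moderate samples would need a more economical form of sample splitting.

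\appendix
\section{Appendix}

\subsection{Optimal recovery}

The following duality is the one used by \citet{donoho}. We prove the compactly supported form needed above.

\begin{lemma}\label{lem:rec}
We have $0<A_*<\infty$. For every $\varepsilon>0$ there is a kernel with $B(K)+\|K\|_2\le A_*+\varepsilon$. There is also a compactly supported $g$ with $[g]_\beta\le1$, $\|g\|_2\le1$ and $g(0)\ge A_*-\varepsilon$.
\end{lemma}

\begin{proof}
Suppose that $[g]_\beta\le1$ and that $g$ has $L^2$ norm at most one on a unit cube. Subtracting a Taylor polynomial, and using the equivalence of norms on polynomials, bounds the derivatives of $g$ up to order $p$ on that cube by a constant. So $A_*<\infty$, and positivity is clear.

Define $A_R$ like $A_*$, with the $L^2$ norm taken over $\mathcal V=[-R,R]^s$. By the Arzel\`a--Ascoli theorem, $A_R\downarrow A_*$. The functional $(g,g|_{\mathcal V})\mapsto g(0)$ has norm $A_R$ for the seminorm $\max\{[g_1]_\beta,\|g_2\|_{L^2(\mathcal V)}\}$ on pairs. A Hahn--Banach extension gives $K_1\in L^2(\mathcal V)$ with $B(K_1)+\|K_1\|_2\le A_R$. Finiteness of $B(K_1)$ forces $\int K_1\bp=\mathbf e_0$. Truncate $K_1$ at a high level, and add a small polynomial on $\mathcal V$ to restore these moments. The resulting kernel $K$ is arbitrarily close to $K_1$ in $L^2$. Subtracting the Taylor polynomial of $g$ shows that $|B(K)-B(K_1)|\lesssim\|K-K_1\|_2$.

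For the last claim, take a nearly extremal $g$, and a smooth compactly supported $\chi$ with $0\le\chi\le1=\chi(0)$. The derivatives of $g$ up to order $p$ are bounded, so Leibniz's rule gives $[g\chi(\cdot/R)]_\beta\le1+o(1)$ as $R\to\infty$. Divide by this factor.
\end{proof}

\subsection{A testing bound}

\begin{lemma}\label{lem:test}
For densities $\pp_i$ and $\qq_i$, put
\[
\mathsf H_i^2=\int(\sqrt{\pp_i}-\sqrt{\qq_i})^2,\qquad
\mathsf T_i=\int\frac{|\sqrt{\pp_i}-\sqrt{\qq_i}|^3}{\sqrt{\pp_i}+\sqrt{\qq_i}} .
\]
If all $\mathsf H_i\le1$, then the product densities satisfy
\[
\int\min\Big(\prod_i\pp_i,\prod_i\qq_i\Big)\ge\prod_i\Big(1-\frac{\mathsf H_i^2}2\Big)\exp\Big\{-\sum_i\mathsf T_i-\Big(2\sum_i\mathsf H_i^2\Big)^{1/2}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\rho_i=1-\mathsf H_i^2/2\ge1/2$ and $\Lambda_i=\frac12\log(\pp_i/\qq_i)$. The left side equals $(\prod_i\rho_i)\,E\exp(-|\sum_i\Lambda_i|)$, where the coordinates are independent with densities $\sqrt{\pp_i\qq_i}/\rho_i$. For $a,b>0$,
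\[
ab\log^2(a/b)\le(a-b)^2,\qquad|2ab\log(a/b)-(a^2-b^2)|\le|a-b|^3/(a+b).
\]
The first inequality compares the geometric and logarithmic means. The second follows from $x\le\operatorname{artanh}x\le x/(1-x^2)$ at $x=|a-b|/(a+b)$. Both extend by continuity to $ab=0$. Taking $a=\sqrt{\pp_i}$ and $b=\sqrt{\qq_i}$ gives $E\Lambda_i^2\le2\mathsf H_i^2$ and $|E\Lambda_i|\le\mathsf T_i$. Jensen's inequality completes the proof.
\end{proof}

\subsection{The three families}\label{app:fam}

A Gaussian family is given by a smooth injective curve $t\mapsto\Sigma_t$ of positive definite correlation matrices with $\dot\Sigma_t\ne0$. For the Clayton and Frank families, $\psi^{-1}$ is a smooth diffeomorphism from $\R$ onto a subinterval of $(0,\infty)$. These two families are injective in $\theta$, since Kendall's tau of a pair is strictly increasing \citep{nelsen}. The calculation in Lemma~\ref{lem:arch} shows that $\partial_\theta C\neq0$. Smoothness and positivity in the open cube are immediate in all three cases.

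Put $\Lambda(u)=1+\sum_k|\log\{u_k(1-u_k)\}|$. Since the margins are uniform, every moment of $\Lambda(U)$ is bounded uniformly in $t$. Suppose that $\dot\ell_t$ and $1\{u_S\in\mathcal J^S\}\partial_Sc_t/c_t$ are bounded by a multiple of a power of $\Lambda$, locally uniformly in $t$. Uniform integrability then gives the $L^2$ continuity statements in (C3) and (C4). It remains to check these growth bounds and the last condition of (C4).

For the Frank family, $c_t$ is smooth and positive on the closed cube, so all these quantities are bounded.

For the Clayton family, $c_t$ is proportional to $A^{-n-1/\theta}\prod_ku_k^{-\theta-1}$. Hence $\dot\ell_t=O(\Lambda)$. Also $(\prod_{k\in S}u_k)\,\partial_Sc_t/c_t$ is a polynomial in the ratios $u_k^{-\theta}/A\in(0,1]$. In particular $u_k\partial_k\log c_t$ is bounded.

For a Gaussian family, $\log c_t$ is quadratic in the normal scores $x$, and $\|x\|^2\lesssim\Lambda$. With $\varphi$ the standard normal density, $\partial_k\log c_t=\{x_k-(\Sigma_t^{-1}x)_k\}/\varphi(x_k)$. The numerator is Gaussian and uncorrelated with $x_k$, and $\varphi(x_k)\gtrsim u_k(1-u_k)$. This gives the last condition of (C4).

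\end{document}
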